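# A Short Proof of the Threshold Theorem for Learning Patient Response Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negoescu, Bimpikis, Brandeau and Iancu model the treatment of a chronic disease as a continuous-time bandit with Brownian rewards, Poisson life events and a terminal stopping event. Their main theorem says that the optimal policy is bang-bang, with an explicit belief threshold. We prove this result in three elementary steps: a change of variable, an inequality for the running minimum of the likelihood ratio, and a time reversal. The proof needs no index theorem, Bellman equation, smooth pasting or Wiener–Hopf factorization, and it allows any ordering of the event rates. It also shows that the threshold formula in their technical appendix needs a correction, which we supply. Their result on Gittins indices follows, with the index in closed form.

## 1 Introduction

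A decision maker (DM) divides a patient's treatment between a safe drug and a risky one, to which the patient may or may not respond. She learns from daily well-being and from infrequent events such as relapses, and must decide when to abandon the risky drug. Theorem 1 of Negoescu et al. (2018), henceforth NBBI, states that she should use it exclusively until her belief falls below a threshold. We take the theorem, including its formula, from Appendix F of their technical appendix.

NBBI obtain the form of the policy from the theory of Lévy bandits. To locate the threshold, they expand the belief dynamics, derive a Bellman equation, solve it locally, and impose smooth pasting. We obtain both the policy and the threshold from three observations.

1. The payoff of any policy is an average of payoffs of policies that switch once.
2. A single inequality bounds all of these payoffs, and a threshold rule attains the bound.
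3. The constant in that inequality is a moment of an exponential random variable, after a reversal of time if life events are bad news.

The only probabilistic tools are Bayes' rule, optional sampling, and the strong Markov property of Brownian and Poisson processes.

One part of the original statement cannot be proved as printed. Its threshold is too high whenever life events are inconclusive bad news. Section 4 gives an example in which the printed threshold is $2/5$ and the optimal one is $1/3$. We therefore prove the structural claim in full, together with the corrected formula.

### 1.1 Relevant Literature

The closest bandit results are obtained by dynamic programming. Bolton & Harris (1999) treat Brownian rewards, and Keller & Rady (2015) treat Poisson bad news. Cohen & Solan (2013) treat Lévy rewards whose jumps are good news; without stopping events, the exponent in Theorem 1(iii) below is theirs. Reductions of allocation problems to stopping problems are available in much greater generality (Kaspi & Mandelbaum 1995, Fryer & Harms 2015). In the present model, one substitution in an integral suffices.

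Our second step comes from optimal stopping. Solutions in terms of running extrema go back to Darling et al. (1972) and, for the perpetual put on a Lévy process, to Mordecki (2002). Lemma 2 adapts the level-crossing argument of Bank & Föllmer (2003), and it is close in spirit to the prevailing charge of Weber (1992). Its equality case is a known first-passage identity (Alili & Kyprianou 2005, Baurdoux 2013). Lemma 3 and the time reversal of Lévy processes are classical (Bertoin 1996).

The shortest complete route we know through this literature would combine an index theorem, a change of measure, the solution of the perpetual put, and the Wiener–Hopf factors of a one-sided Lévy process. We keep the change of measure and replace each of the other three results by a few lines, all given below. Our contribution is this shortened argument and the resulting correction.

## 2 Model Formulation

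In this section, we describe the model, giving each arm its own clock as in Kaspi & Mandelbaum (1995) and Cohen & Solan (2013).

The safe arm has label $0$. The risky arm has a type $\theta\in\{G,B\}$, with prior $\mathbb P(\theta=G)=p$, and $\mathbb P_G,\mathbb P_B$ denote the conditional laws. After $s$ units of use, the risky arm has produced a reward $Y_s$ and $N_s$ life events. Given $\theta$, the process $Y$ is a Brownian motion with drift $\mu_\theta$ and volatility $\sigma>0$, and $N$ is an independent Poisson process with rate $\lambda_\theta\ge0$. The safe arm has an analogous record with parameters $\mu_0,\lambda_0$, independent of $(\theta,Y,N)$.

A policy gives a fraction $\alpha_t\in[0,1]$ to the risky arm at time $t$, so the two clocks read
$$T_t\stackrel{\rm def}{=}\int_0^t\alpha_s\,ds,\qquad U_t\stackrel{\rm def}{=}t-T_t .$$
Each life event costs $D$. A stopping event arrives at rate $\alpha_t\eta_\theta+(1-\alpha_t)\eta_0$, pays $V$, and ends the problem. The discount rate is $r>0$. For $\xi\in\{0,G,B\}$, let
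$$q_\xi\stackrel{\rm def}{=}r+\eta_\xi,\qquad A_\xi\stackrel{\rm def}{=}\frac{\mu_\xi-D\lambda_\xi+\eta_\xi V}{q_\xi}.$$
Thus $A_\xi$ is the value of always using an arm of kind $\xi$. Weighting the reward rate by the discount factor and the survival probability gives the objective
$$\Pi(\alpha)=\mathbb E\int_0^\infty e^{-q_\theta T_t-q_0U_t}\big(q_\theta A_\theta\,dT_t+q_0A_0\,dU_t\big).\tag{1}$$

Let $(\mathcal F_s)$ be the right-continuous filtration generated by $(Y,N)$ up to time $s$, the whole safe record, and any independent randomization. Policies cannot anticipate the risky record, meaning that each $T_t$ is an $(\mathcal F_s)$-stopping time. This allows the DM to know which arm caused each life event. Our optimal policy never mixes the arms, so it remains optimal when she sees only the total number of events.

**Assumption 1.** *$A_B\le A_0\le A_G$, $A_B<A_G$, and $\mu_G\ne\mu_B$.*

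The strict inequality only excludes the case in which all policies have the same value.

To describe beliefs, set
$$a\stackrel{\rm def}{=}\frac{(\mu_G-\mu_B)^2}{2\sigma^2},\qquad c\stackrel{\rm def}{=}\lambda_B+\eta_B-\lambda_G-\eta_G,\qquad \rho\stackrel{\rm def}{=}\frac{\lambda_G}{\lambda_B}\in[0,\infty],$$
with the conventions $0/0=1$ and $\rho^0=1$, and let
$$\Lambda_s\stackrel{\rm def}{=}\exp\Big\{\frac{\mu_G-\mu_B}{\sigma^2}\Big(Y_s-\frac{\mu_G+\mu_B}{2}\,s\Big)+cs\Big\}\,\rho^{N_s}.\tag{2}$$
This is the usual Brownian–Poisson likelihood ratio, multiplied by the survival ratio $e^{(\eta_B-\eta_G)s}$. Before the stopping event, the belief $p_t$ therefore has odds $\frac{p}{1-p}\Lambda_{T_t}$.

We use Bayes' rule in the standard form of Wald's likelihood ratio identity. For a stopping time $\tau$ and an $\mathcal F_\tau$-measurable $H\ge0$,
$$\mathbb E_B\big[e^{-q_B\tau}\Lambda_\tau H\big]=\mathbb E_G\big[e^{-q_G\tau}H;\ \Lambda_\tau<\infty\big],\tag{3}$$
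where discounted terms are zero on $\{\tau=\infty\}$. This is optional sampling for the bounded density processes of $\mathbb P_G$ and $\mathbb P_B$ with respect to their average. The restriction $\Lambda_\tau<\infty$ matters only if $\lambda_B=0<\lambda_G$.

## 3 Optimal Policy

In this section, we state two lemmas and the main theorem. The proofs are in Section 6.

Given $\theta$, let $S$ be an auxiliary exponential time with rate $q_\theta$, independent of everything else. Define
$$x\stackrel{\rm def}{=}p(A_G-A_0),\qquad y\stackrel{\rm def}{=}(1-p)(A_0-A_B).$$
By (1), using the risky arm up to a stopping time $\tau$ and the safe arm afterwards yields
$$W(\tau)\stackrel{\rm def}{=}\mathbb E\big[A_\theta+(A_0-A_\theta)e^{-q_\theta\tau}\big]=A_0+x\,\mathbb P_G(S<\tau)-y\,\mathbb P_B(S<\tau).\tag{4}$$
The first lemma shows that neither mixing the arms nor returning to the risky arm can improve on such policies.

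**Lemma 1.** *For every policy $\alpha$, there are stopping times $(\tau_v)_{v\ge0}$ such that*
$$\Pi(\alpha)=\int_0^\infty q_0e^{-q_0v}\,W(\tau_v)\,dv .$$

The second lemma puts the two probabilities in (4) under one measure. Let
$$I_s\stackrel{\rm def}{=}\inf_{0\le v\le s}\Lambda_v,\qquad k\stackrel{\rm def}{=}\mathbb E_B[I_S]\in(0,1].$$

**Lemma 2.** *Every stopping time $\tau$ satisfies*
$$k\,\mathbb P_G(S<\tau)\le\mathbb E_B[I_S;\ S<\tau],$$
*with equality if $\Lambda_\tau=I_\tau$ on $\{\tau<\infty\}$.*

**Theorem 1.** *Under Assumption 1, let*
$$p^*\stackrel{\rm def}{=}\frac{k(A_0-A_B)}{k(A_0-A_B)+A_G-A_0}.\tag{5}$$

*(i) It is optimal to take $\alpha_t=1$ until the first time that $p_t<p^*$, and $\alpha_t=0$ afterwards. The same holds with $p_t\le p^*$ in place of $p_t<p^*$. The optimal value is*
$$u(p)=A_0+\mathbb E_B\big[(xI_S/k-y)^+\big],\tag{6}$$
*and it exceeds $A_0$ if and only if $p>p^*$.*

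*(ii) If $\lambda_G\le\lambda_B$, then $k=\dfrac{q_B}{q_G}\,\dfrac{\gamma}{1+\gamma}$, where $\gamma$ is the unique positive root of*
$$a\gamma(\gamma+1)+c\gamma+\lambda_G(\rho^{\gamma}-1)=q_G.\tag{7}$$

*(iii) If $\lambda_G\ge\lambda_B$, then $k=\dfrac{\nu}{1+\nu}$, where $\nu$ is the unique positive root of*
$$a\nu(\nu+1)-c\nu+\lambda_B(\rho^{-\nu}-1)=q_B.\tag{8}$$

Intuitively, Lemma 2 replaces the fluctuating gain from the risky arm by the gain $xI_s/k-y$, which can only decrease. A decreasing gain should be collected until it turns negative. That happens at a record low of the belief, which is exactly where the replacement is exact.

## 4 Comparison with the Printed Threshold

In this section, we compare (5) with the threshold $\hat p$ in Appendix F of NBBI, which is given by
$$\frac{\hat p}{1-\hat p}=\frac{\hat\nu\,(A_0-K_B)}{(1+\hat\nu)(K_G-A_0)},\qquad K_\theta=\frac{q_\theta A_\theta+\lambda_\theta A_0}{q_\theta+\lambda_\theta}.\tag{9}$$
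Here $\hat\nu$ is the positive root of
$$az(z+1)-cz=q_B+\lambda_B.\tag{10}$$
Their quadratic is printed with $(\mu_G-\mu_B)^4$, although their differential equation yields $(\mu_G-\mu_B)^2$. We use the square, and the example below is valid under both readings.

**Proposition 1.** *Suppose that $\lambda_G\le\lambda_B$ and $A_B<A_0<A_G$. Then $\hat p$ is the threshold obtained from Theorem 1(ii) by deleting the term $\lambda_G\rho^\gamma$ from (7). Consequently $\hat p\ge p^*$, with equality if and only if $\lambda_G=0$.*

For example, take $\sigma=1$, $r=2$, $\eta_0=\eta_G=\eta_B=1$, $D\ge0$, and
$$(\mu_B,\mu_0,\mu_G)=(0,\tfrac12,1),\qquad(\lambda_B,\lambda_0,\lambda_G)=(18,15,12).$$
Then $A_0$ is the midpoint of $A_B$ and $A_G$, and $(a,c,\rho)=(\frac12,6,\frac23)$. Equation (7) gives $\gamma=1$, so $p^*=1/3$. Equation (10) gives $\hat\nu=14$, so $\hat p=2/5$. At any prior strictly between these values, the printed policy earns $A_0$, whereas $u(p)>A_0$.

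The discrepancy arises because the differential equation solved by NBBI holds only at beliefs from which one life event leads below the threshold. When $0<\lambda_G<\lambda_B$, these beliefs stay away from $1$. Boundedness of the value function then gives no reason to discard the second homogeneous solution.

## 5 Multiple Risky Arms

In this section, we recover Theorem 2 of NBBI, which characterizes the Gittins index of each of several risky arms. We fix one arm and set $\eta_0=\eta_G=\eta_B=0$. Its index $\mathcal G(p)$ is the least retirement reward $m$ for which retiring at once is optimal. Let $p^*(m)$ denote (5) with $A_0=m$.

NBBI assume $\lambda_G=\lambda_B$, in which case (8) reads $a\nu(\nu+1)=r$ and gives their exponent. They express the index through the function
$$f(p,m)=pA_G+(1-p)A_B+(1-p)(A_G-A_B)\frac{p^*(m)}{p^*(m)+\nu}\left[\frac{(1-p)\,p^*(m)}{p\,(1-p^*(m))}\right]^{\nu}.$$

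**Corollary 1.** *For arbitrary $\lambda_G,\lambda_B\ge0$,*
$$\mathcal G(p)=\frac{pA_G+k(1-p)A_B}{p+k(1-p)}.\tag{11}$$
*If $\lambda_G=\lambda_B$ and $0<p<1$, then $f(p,\cdot)$ is convex on $[A_B,A_G)$, and $\mathcal G(p)$ is the only $m$ in this interval with $m\ge f(p,m)$.*

Thus (11) solves their convex program. The index is below $A_0$ exactly when $p<p^*(A_0)$. On that range the arm is never used, and NBBI record its index as $-\infty$.

## 6 Proofs

*Note:* For a process $X$, we write $\overline X_s=\sup_{0\le v\le s}X_v$.

**Proof of Lemma 1.** Since $q_\theta T_t+q_0U_t\ge rt\to\infty$, every path satisfies
$$\int_0^\infty e^{-q_\theta T_t-q_0U_t}(q_\theta\,dT_t+q_0\,dU_t)=1 .$$
Using this to eliminate $dT_t$ from (1) gives
$$\Pi(\alpha)=\mathbb E\Big[A_\theta+(A_0-A_\theta)\int_0^\infty e^{-q_\theta T_t}\,q_0e^{-q_0U_t}\,dU_t\Big].$$
Let $\tau_v=\inf\{t:U_t>v\}-v$. This is the reading of the risky clock when the safe clock passes $v$, and it is infinite if that never happens. It is a stopping time, because
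$$\{\tau_v<s\}=\{U_{s+v}>v\}=\{T_{s+v}<s\}\in\mathcal F_s .$$
The substitution $v=U_t$ turns the inner integral into $\int_0^\infty e^{-q_\theta\tau_v}q_0e^{-q_0v}\,dv$. Fubini's theorem and (4) give the result. □

**Proof of Lemma 2.** Work under $\mathbb P_B$. On $\{\tau\le S\}$,
$$I_S\le\inf_{\tau\le s\le S}\Lambda_s=\Lambda_\tau I',$$
where $I'$ is the infimum over $[0,S-\tau]$ of the process (2) built from the increments of $(Y,N)$ after $\tau$. Given $\mathcal F_\tau$ and $\{\tau\le S\}$, the variable $I'$ has the law of $I_S$, by the strong Markov property and the memorylessness of $S$. Together with (3), this yields
$$\mathbb E_B[I_S;\ \tau\le S]\le k\,\mathbb E_B[e^{-q_B\tau}\Lambda_\tau]\le k\,\mathbb E_G[e^{-q_G\tau}]=k\,\mathbb P_G(\tau\le S).$$
Subtracting both ends from $k=\mathbb E_B[I_S]$ proves the inequality. If $\Lambda_\tau=I_\tau$ on $\{\tau<\infty\}$, then $I_S=\Lambda_\tau I'$ on $\{\tau\le S\}$ and $\Lambda_\tau\le1<\infty$, so both steps are equalities. □

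**Proof of Theorem 1.** *(i)* By (4) and Lemma 2, every stopping time $\tau$ satisfies
$$W(\tau)-A_0\le\mathbb E_B\big[xI_S/k-y;\ S<\tau\big]\le\mathbb E_B\big[(xI_S/k-y)^+\big].\tag{12}$$
By Lemma 1, the right side also bounds $\Pi(\alpha)-A_0$ for every policy.

Suppose that $x,y>0$, and let $b=ky/x$. The two rules in the theorem switch at the first time $\tau^*$ that $\Lambda<b$, respectively $\Lambda\le b$. In both cases $\Lambda_s\ge b$ for $s<\tau^*$, and right continuity gives $\Lambda_{\tau^*}\le b$ when $\tau^*$ is finite. Hence $\Lambda_{\tau^*}=I_{\tau^*}$, and the first inequality in (12) is tight. Moreover, $I_S\ge b$ on $\{S<\tau^*\}$ and $I_S\le b$ otherwise, so the second is tight as well.

The remaining cases are read from (4). If $x=0<y$, both rules switch at once and earn $A_0$. If $y=0<x$, they never switch under $\mathbb P_G$ and earn $A_0+x$. If $x=y=0$, every rule earns $A_0$. Each of these values equals (6).

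Finally, $I_S\le1$, and $\mathbb P_B(I_S>1-\varepsilon)>0$ for every $\varepsilon>0$ by right continuity at $0$. So $u(p)>A_0$ exactly when $x>ky$, that is, when $p>p^*$.

*Roots.* The left sides of (7) and (8) are convex on $[0,\infty)$, vanish at $0$, and tend to infinity. Each equation therefore has exactly one positive root.

*(iii)* Under $\mathbb P_B$, the process $X=-\log\Lambda$ is a Brownian motion with drift $a-c$ and variance rate $2a$, plus independent jumps of size $-\log\rho\le0$ at rate $\lambda_B$. Equation (8) says that $\mathbb E_B[e^{\nu X_s}]=e^{q_Bs}$. Lemma 3 below gives
$$k=\mathbb E_B\big[e^{-\overline X_S}\big]=\frac{\nu}{1+\nu}.$$

*(ii)* Under $\mathbb P_G$, the process $X=\log\Lambda$ is a Brownian motion with drift $a+c$ and variance rate $2a$, plus independent jumps of size $\log\rho\le0$ at rate $\lambda_G$. Equation (7) says that $\mathbb E_G[e^{\gamma X_s}]=e^{q_Gs}$.

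For fixed $s$, the variable $\log(\Lambda_s/I_s)=\sup_{v\le s}(X_s-X_{s-v})$ has the same law as $\overline X_s$. Indeed, on a dyadic grid of $[0,s]$ this follows by reversing the order of i.i.d. increments, and right continuity lets us pass to the limit. Apply (3) with $\tau=s$ and $H=I_s/\Lambda_s$, taking $H=0$ if $\Lambda_s=0$:
$$e^{-q_Bs}\,\mathbb E_B[I_s]=e^{-q_Gs}\,\mathbb E_G[I_s/\Lambda_s]=e^{-q_Gs}\,\mathbb E_G\big[e^{-\overline X_s}\big].$$
Integrating over $s$ and using Lemma 3, we obtain
$$\frac{k}{q_B}=\frac1{q_G}\,\mathbb E_G\big[e^{-\overline X_S}\big]=\frac1{q_G}\,\frac{\gamma}{1+\gamma}.\qquad\square$$

**Lemma 3.** *Let $X$ be a Lévy process without upward jumps, and suppose that $\mathbb E[e^{zX_s}]=e^{qs}$ for all $s$, where $z,q>0$. If $S$ is an independent exponential time with rate $q$, then $\overline X_S$ is exponential with rate $z$. In particular, $\mathbb E[e^{-\overline X_S}]=z/(1+z)$.*

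**Proof of Lemma 3.** For $\ell>0$, let $h=\inf\{s:X_s>\ell\}$. As there are no upward jumps, $X_h=\ell$ when $h$ is finite. The martingale $e^{zX_s-qs}$ stopped at $h$ is therefore bounded by $e^{z\ell}$, and it converges to $e^{z\ell-qh}$, which is zero if $h=\infty$. Its mean is $1$, so $\mathbb P(\overline X_S>\ell)=\mathbb E[e^{-qh}]=e^{-z\ell}$. □

This completes the proof of the main theorem. The remaining two proofs concern Sections 4 and 5.

**Proof of Proposition 1.** Deleting $\lambda_G\rho^\gamma$ from (7) leaves the quadratic
$$az(z+1)+cz=q_G+\lambda_G,$$
whose positive root we call $\hat\gamma$. The substitution $z\mapsto-1-z$ exchanges this equation with (10). Taking the product of the roots of each gives
$$a\hat\nu(1+\hat\gamma)=q_B+\lambda_B,\qquad a\hat\gamma(1+\hat\nu)=q_G+\lambda_G .$$
Since $K_\theta-A_0=q_\theta(A_\theta-A_0)/(q_\theta+\lambda_\theta)$, formula (9) becomes
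$$\frac{\hat p}{1-\hat p}=\frac{q_B}{q_G}\,\frac{\hat\gamma}{1+\hat\gamma}\,\frac{A_0-A_B}{A_G-A_0}.$$
These are the odds of (5) with $\hat\gamma$ in place of $\gamma$. By (7), $a\gamma(\gamma+1)+c\gamma=q_G+\lambda_G-\lambda_G\rho^\gamma$. Hence $\gamma\le\hat\gamma$, with equality exactly when $\lambda_G=0$. □

**Proof of Corollary 1.** Put $A_0=m$, so that $x=p(A_G-m)$ and $y=(1-p)(m-A_B)$. If $m<A_B$, retiring at once is worse than never retiring. If $A_B\le m\le A_G$, Theorem 1(i) shows that retiring at once is optimal exactly when $x\le ky$. Solving $x=ky$ for $m$ gives (11).

Now let $\lambda_G=\lambda_B$, so that $k=\nu/(1+\nu)$. By (5), the bracket in $f$ equals $ky/x$, and
$$(A_G-A_B)\frac{p^*(m)}{p^*(m)+\nu}=\frac{m-A_B}{1+\nu}.$$
Therefore
$$f(p,m)=m+\frac x\nu\,g\Big(\frac{ky}{x}\Big),\qquad g(w)\stackrel{\rm def}{=}w^{1+\nu}-(1+\nu)w+\nu .$$
On $[0,\infty)$, the function $g$ is convex and nonnegative, and it vanishes only at $w=1$. Thus $m\ge f(p,m)$ holds exactly when $x=ky$. The perspective $x\,g(ky/x)$ is jointly convex for $x>0$ and $y\ge0$. Since $x$ and $y$ are affine in $m$, the function $f(p,\cdot)$ is convex. □
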